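# On the Interpolation Error of Fully Trained Nonlinear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise random matrix analyses of nonlinear Attention on long contexts keep the key and query weights fixed. The nonlinear part of Attention then acts as noise, and a linear probe on its output can fit no more labels than linear regression. This leaves open what a single head can fit once all of its weights are trained.

We characterize the *global minimum* of the interpolation error of one entry-wise self-Attention head, on a single context of $n\approx\alpha p^2$ signal-plus-noise tokens of dimension $p$. For a smooth bounded odd nonlinearity and an arbitrary bounded family of key–query matrices, this error is asymptotically the error of linear regression times the ground-state energy of a system of Gaussian random equations. For unrestricted key–query matrices we deduce a sharp capacity. With bounded weights, the error vanishes if $\alpha\le1$ and stays positive if $\alpha>1$, so one head fits $p^2$ labels where linear regression fits $p$. Just above the threshold the error is exponentially small in $1/(\alpha-1)$, and we compute the exponent exactly.

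## 1 Introduction

Attention is the component of the Transformer that mixes information across tokens (Vaswani et al., 2017). It differs from a linear map by a nonlinearity applied to the pairwise scores, and a basic question is what this nonlinearity adds.

Liao et al. (2026) posed the question in terms of interpolation. They computed the training error of a ridge probe on the output of a nonlinear Attention head, for $n\asymp p$ tokens and a fixed key–query matrix equal to the identity plus a rank-one term. They found that Attention generally does worse than linear regression on random inputs, that alignment with a signal can reverse the gap, and that the linear Hermite coefficient of the nonlinearity governs the fit.

In that analysis only the $p$ coordinates of the probe are fitted. Training the $p^2$ key–query parameters raises two difficulties. The objective becomes nonconvex, and its $n$ terms are dependent, since every token is a key for every other token.

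Here we reduce the trained problem to a spin glass. For each fixed weight matrix the nonlinear part of Attention does look like noise. As a function of the weights, however, this noise is a Gaussian field in $p^2$ dimensions, and training can steer it towards the labels.

### 1.1 Our Contribution

1. In Theorem 1, we show that the minimal interpolation error of Attention factors into the error of linear regression and the ground-state energy of $n$ independent Gaussian equations. The result holds for every bounded family of key–query matrices, supplemented by a rank-two adapter. It therefore covers rank constraints and quantized weights.
2. In Theorem 2, we show that the capacity of a fully trained head is $(1+o(1))p^2$ tokens, and we find the exact exponent of the error above this threshold. By contrast, bounded low-rank adaptation gains nothing over linear regression at this context length (Corollary 1).
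3. On the technical side, Proposition 1 gives a Gaussian equivalence for the Attention matrix *as a random function of its weights*. It remains valid after optimizing over exponentially many weights, on tokens that serve as keys, queries and values at once.

### 1.2 Related Work

**Random matrix analyses of Attention.** Replacing a kernel matrix by its linear part plus noise goes back to Cheng and Singer (2013). Besides Liao et al. (2026), Hayase et al. (2026) and Hayase and Karakida (2026) develop such equivalences for one and several Attention heads. These results do not concern weights optimized on the context. Boursier and Boyer (2025) show that Softmax Attention becomes linear on very long prompts. Our results concern the fluctuation around such a linear limit.

**Trained Attention and memorization.** Cui et al. (2024) and Boncoraglio et al. (2025) derive precise asymptotics for trained tied Attention on many independent sequences of bounded length. The latter also obtain an interpolation threshold with quadratically many sequences. Mahdavi et al. (2024) bound the memorization capacity of multi-head Attention, and Marcotte and Bruna (2026) prove universal interpolation for deep residual Attention. To our knowledge, no earlier work characterizes the optimal error of a nonlinear head trained on one long context.

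**Random equations and universality.** The Gaussian system that appears below was studied by Fyodorov (2019), Urbani (2023), Subag (2023) and Montanari and Subag (2023). It has served as a surrogate for neural networks, supported by simulations (Montanari and Subag, 2023; Montanari and Urbani, 2025). We prove that it gives the optimal error of an Attention head. Our proof uses Lindeberg replacement in a free energy, as in Korada and Montanari (2011), Hu and Lu (2023) and Montanari and Saeed (2022). Those works treat independent samples.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_m$ for the $\ell_m$ norm. The constants $C,c>0$ do not depend on $n,p$. "With high probability" (whp) means with probability tending to one.

## 2 Setup and Preliminaries

**Definition 1 (Entry-wise Attention with a linear probe).** For tokens $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, a key–query matrix $W=W_K^\top W_Q\in\mathbb R^{p\times p}$ and a value vector $v\in\mathbb R^p$, the prediction at token $j$ is
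$$F_j(v,W)=\frac1{\sqrt n}\sum_{i=1}^n (v^\top x_i)\,f\big(x_i^\top Wx_j/\sqrt p\big).\tag{1}$$

This is the model of Liao et al. (2026), with their probe $w_V$ equal to $\sqrt{p/n}\,v$.

**Definition 2 (Signal-plus-noise model).** The labels $y\in\{\pm1\}^n$ are arbitrary and deterministic, and $x_i=y_i\mu+z_i$ with independent $z_i\sim\mathcal N(0,I_p)$. We put $\Sigma=I_p+\mu\mu^\top$ and $\rho^2=1/(1+\|\mu\|^2)$.

**Assumption 1 (Nonlinearity).** The function $f$ is odd and smooth, and $f$ and each of its derivatives are bounded. Its coefficients $a_k$ in the orthonormal Hermite basis satisfy $a_1\neq0$.

Examples are $\tanh$ and the centered sigmoid. We define
$$\xi(q)=\sum_{k\ge3}a_k^2q^k,\qquad \sigma^2=\xi(1)>0,\qquad \kappa=\xi'(1)/\xi(1)\ge3 .\tag{2}$$
Thus $\kappa$ is the mean Hermite degree of the nonlinear part of $f$.

**Assumption 2 (Long-context asymptotics).** We have $n/p^2\to\alpha\in(0,\infty)$, and $\|\mu\|\ge0$ is fixed.

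Let $\mathbb S=\{W:\|W\|_F^2=p\}$, so that scores have asymptotically unit variance. Let $\mathbb S_R=\{W\in\mathbb S:\|W\|\le R\}$ and $q(W,W')=\operatorname{tr}(W^\top W')/p$.

**Assumption 3 (Trainable weights).** Fix $L>0$ and $R'>R\ge1$. For each $p$, let $\mathcal W\subset\mathbb S_R$ be any nonempty closed deterministic set. The value vector ranges over $v^\top\Sigma v\le L^2$, and the key–query matrix over
$$\mathcal W^+=\Big\{\sqrt p\,\frac{W+\Delta}{\|W+\Delta\|_F}:\ W\in\mathcal W,\ \operatorname{rank}\Delta\le2,\ \|W+\Delta\|\le R'\Big\}.$$

The choice $\mathcal W=\{I_p\}$ gives full-plus-low-rank weights with a trained low-rank part. The choice $\mathcal W=\mathbb S_R$ gives full training.

**Definition 3 (Interpolation errors).** With $v,W$ as in Assumption 3,
$$E_{\rm A}=\inf_{v,W}\frac1n\|y-F(v,W)\|^2,\qquad E_{\rm LR}=\min_{w\in\mathbb R^p}\frac1n\|y-X^\top w\|^2 .\tag{3}$$

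**Definition 4 (Gaussian equations).** Let $Z_1,\dots,Z_n$ be independent centered Gaussian fields on $\mathbb S$ with covariance $\xi(q(W,W'))$, and let $Z=(Z_j)_{j\le n}$. Their ground-state energy at amplitude at most $\Lambda$ is
$$\mathcal G(\Lambda)=\min_{0\le\lambda\le\Lambda}\ \mathbb E\min_{W\in\mathcal W}\frac1n\|\mathbf 1-\lambda Z(W)\|^2\in[0,1].\tag{4}$$

Since $f$ is odd, replacing each $x_i$ by $y_ix_i$ replaces $F_j$ by $y_jF_j$. **From now on we therefore take $y=\mathbf 1$ and i.i.d. tokens $x_i\sim\mathcal N(\mu,I_p)$.**

## 3 Main Technical Results

We first separate Attention into a linear and a nonlinear part (Lemma 1). We then replace the nonlinear part by a Gaussian field (Proposition 1). Together these lead to Theorem 1. Put $\bar R=R'+1$, so that $\mathcal W^+\subset\mathbb S_{\bar R}$ for large $p$.

When $n\asymp p^2$, subtracting $a_1t$ from $f(t)$ is not enough, because fluctuations of the token norms contribute at leading order. Let $c_k(t)=\mathbb Ef^{(k)}(\sqrt t\,\gamma)$ for $\gamma\sim\mathcal N(0,1)$, and let $d_W(x)=c_1(\|Wx\|^2/p)-a_1$. Define
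$$\chi_W(x,x')=f(S)-\big[a_1+d_{W^\top}(x)+d_W(x')\big]S,\qquad S=x^\top Wx'/\sqrt p.\tag{5}$$
Let $K(W)$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\chi_W(x_i,x_j)/\sqrt n$. Note that $K(W)^\top=K(W^\top)$.

**Lemma 1 (Uniform decomposition of Attention).** Let Assumptions 1–2 hold. Whp, for all $\|v\|\le L$ and $W\in\mathbb S_{\bar R}$ there is $w(v,W)\in\mathbb R^p$ such that
$$\big\|F(v,W)-X^\top w(v,W)-K(W)^\top X^\top v\big\|\le Cp^{3/4}\big(1+\|w(v,W)\|\big)$$
and $\|w(v,W)-a_1(np)^{-1/2}W^\top XX^\top v\|\le C$.

To describe the Gaussian counterpart of $K$, let $\zeta_{ij}$, $i<j$, be independent copies of $Z_1$, independent of $X$. Put $\zeta_{ji}(W)=\zeta_{ij}(W^\top)$ and $\zeta_{ii}=0$, and let $\Gamma(W)=(\zeta_{ij}(W))/\sqrt n$.

For a matrix-valued function $B$ and a triple $\theta=(v,W,w)$, define the residual
$$r(\theta)=\mathbf 1-X^\top w-B(W)^\top X^\top v .\tag{6}$$

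**Proposition 1 (Gaussian equivalence under optimization).** Let Assumptions 1–2 hold. Fix $A>0$ and a bounded function $\ell$ with three bounded derivatives. Let $\Theta$ be a deterministic set of at most $e^{An}$ triples with $\|v\|,\|w\|\le A$ and $W\in\mathbb S_{\bar R}$. Put
$$\Phi(B)=\log\sum_{\theta\in\Theta}\exp\Big(-\sum_j\ell(r_j(\theta))\Big).$$
Then, uniformly over functions $\varphi$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$,
$$\mathbb E\varphi(\Phi(K)/n)-\mathbb E\varphi(\Phi(\Gamma)/n)\to0.$$

**Theorem 1 (Interpolation error of trained Attention).** Let Assumptions 1–3 hold. Then, in probability, $E_{\rm LR}\to\rho^2$ and
$$E_{\rm A}-E_{\rm LR}\cdot\mathcal G(L/\rho)\to0 .\tag{7}$$

The proofs are in Appendices A.2–A.5. The tokens enter (7) only through $\rho$, and the nonlinearity only through $\xi$.

## 4 Interpolation Error: Trained Attention versus Linear Regression

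### 4.1 Frozen Weights and Low-Rank Adaptation

Since $\mathcal G\le1$, trained Attention is asymptotically never worse than linear regression. To do better, the weight family must be large.

**Corollary 1 (Small families gain nothing).** Suppose that, for every $\varepsilon>0$, $\mathcal W$ is covered by $e^{o(n)}$ Frobenius balls of radius $\varepsilon\sqrt p$. Then $E_{\rm A}-E_{\rm LR}\to0$ in probability.

This applies to a fixed matrix with trained updates of bounded norm and rank $o(p)$.

### 4.2 Capacity of a Fully Trained Head

**Theorem 2 (Sharp capacity and critical exponent).** Let Assumptions 1–3 hold with $\mathcal W=\mathbb S_R$ and $R>2$. Suppose that $\tau:=\rho^2/(L^2\sigma^2)\le1$.

1. If $\alpha\le1$, then $E_{\rm A}\to0$ in probability.
2. If $\alpha>1$, there is $c>0$ such that $c\le E_{\rm A}/E_{\rm LR}\le1-c$ whp.
3. For every $\varepsilon>0$ there is $\alpha_0>1$ such that, for $\alpha\in(1,\alpha_0)$, whp
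$$\exp\Big(-\frac{\log\kappa-\tau+\varepsilon}{\alpha-1}\Big)\le E_{\rm A}\le\exp\Big(-\frac{\log\kappa-\tau-\varepsilon}{\alpha-1}\Big).$$

The same conclusions hold if $W$ ranges over $\mathbb S_R$ itself, without the adapter.

The proofs are in Appendix A.6. The exponent is positive, since $\log\kappa-\tau\ge\log3-1$.

**Remark 1 (Comparison with linear models).** For $\mu=0$, the expected error of linear regression is $(1-p/n)_+$. Linear Attention cannot improve on it for any weights, because its predictions are linear in $x_j$. The nonlinearity therefore multiplies the capacity by $p$. It also changes the transition, since the error now leaves zero more slowly than any power of $\alpha-1$.

**Remark 2 (What is known for the Gaussian system).** The second-moment computation behind item 1 is a smoothed form of that of Montanari and Subag (2023, Proposition 3.1). The constant $\kappa$ also governs the number of solutions of a square centered system (Subag, 2023). Item 3 rests on the matching bounds in the overdetermined regime proved in Appendix A.6.

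### 4.3 Role of the Linear Component

For frozen weights, Liao et al. (2026) found that the fit improves with $a_1$. After training, the size of $a_1\ne0$ disappears from (7). The linear component reproduces linear regression, through a weight perturbation of norm $O(p^{-1/2})$. All further gain comes from the Hermite coefficients of degree three and higher.

## 5 Conclusion and Perspectives

A trained nonlinear Attention head acts on its context as linear regression followed by a spin glass fitted to the residual. This yields a capacity of one label per key–query parameter.

Our results concern global minimizers, and interpolation in the sense of vanishing mean squared error. They give no efficient algorithm and no closed form for $\mathcal G$ at general $\alpha$. They also require Gaussian noise and an odd nonlinearity. Softmax has an even part, which creates quadratic features of dimension comparable to $n$, and we expect these to modify (7). Extending the result to Softmax, to several heads and to gradient-based training are natural next steps.

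## References

- F. Boncoraglio, V. Erba, E. Troiani, Y. Xu, F. Krzakala, L. Zdeborová. Single-head attention in high dimensions: a theory of generalization, weights spectra, and scaling laws. arXiv:2509.24914, 2025.
- E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. Preprint, 2025.
- X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory Appl.*, 2013.
- H. Cui, F. Behrens, F. Krzakala, L. Zdeborová. A phase transition between positional and semantic learning in a solvable model of dot-product attention. *NeurIPS*, 2024.
- Y. Fyodorov. A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. *J. Stat. Phys.*, 2019.
- T. Hayase, B. Collins, R. Karakida. Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. *AISTATS*, 2026.
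- T. Hayase, R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.
- H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.
- S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.
- Z. Liao, J. Liu, T. Hou, D. Zou, Z. Ling. On the interpolation error of nonlinear attention versus linear regression. *UAI*, 2026.
- S. Mahdavi, R. Liao, C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. *ICLR*, 2024.
- S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.
- A. Montanari, E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.
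- A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. *NeurIPS*, 2025.
- I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
- E. Subag. Concentration for the zero set of large random polynomial systems. Preprint, 2023.
- K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018. arXiv:1606.03557.
- P. Urbani. A continuous constraint satisfaction problem for the rigidity transition in confluent tissues. *J. Phys. A*, 2023.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Material

## A Mathematical Proofs

Appendix A.1 collects preliminary facts, and Appendix A.2 proves Lemma 1. Appendix A.3 studies the interaction of one fresh token with the others. Proposition 1 is proved in Appendix A.4, Theorem 1 in Appendix A.5, and Corollary 1 and Theorem 2 in Appendix A.6.

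Weight matrices acting on tokens always lie in $\mathbb S_{\bar R}$, and we use $\sqrt n\asymp p$ without comment. We write $\mathbb E_x$ for expectation over a fresh $x\sim\mathcal N(\mu,I_p)$. The norms $L^m$ refer to $\mathcal N(0,I_p)$. By Cauchy–Schwarz, $(\mathbb E_x|g|^m)^{1/m}\le C\|g\|_{L^{2m}}$.

### A.1 Useful Lemmas

We use Gaussian concentration and the inequalities of Dudley, Sudakov, Bernstein, Hanson–Wright and McDiarmid (Vershynin, 2018). We also use hypercontractivity, $\|P\|_{L^m}\le(m-1)^{k/2}\|P\|_{L^2}$ for polynomials of degree $k$, and the Gaussian Poincaré inequality
$$\|g-\mathbb Eg\|_{L^m}\le C\sqrt m\,\big\|\,\|\nabla g\|\,\big\|_{L^m},\qquad m\ge2.\tag{8}$$

The symmetric Hermite tensors $H_k(x)$ are defined by $e^{u^\top x-\|u\|^2/2}=\sum_k\langle u^{\otimes k},H_k(x)\rangle/k!$. Their norms are always Euclidean, including for $k=2$. They satisfy
$$x^{\otimes k}=\sum_{l\le k/2}\frac{k!}{2^l\,l!\,(k-2l)!}\operatorname{Sym}\big(I_p^{\otimes l}\otimes H_{k-2l}(x)\big).\tag{9}$$
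By induction, $\|H_k(x)-x^{\otimes k}\|\le C_kp^{(k-1)/2}$ when $\|x\|\le2\sqrt p$. Also $c_k'=c_{k+2}/2$ and $c_k(1)=\sqrt{k!}\,a_k$.

Two published results are needed.

* **Covariance bound** (Tikhomirov, 2018, Corollary 2). Let $Y_1,\dots,Y_N$ be i.i.d. centered isotropic vectors in $\mathbb R^d$, with $N\ge2d$ and $\sup_{\|e\|=1}\mathbb E(e^\top Y_1)^6\le B$. With probability at least $1-1/d$, $\|\sum_iY_iY_i^\top\|\le C_B(N+\max_i\|Y_i\|^2)$.
* **Fourth moment theorem** (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). Consider finitely many variables $\langle T,H_k(x)\rangle$, for standard Gaussian $x$ and symmetric tensors $T$ of fixed orders. Suppose their covariance matrix converges and all self-contractions $T\otimes_lT$, $1\le l<k$, tend to zero. Then they converge jointly to a Gaussian vector.

**Lemma 2 (Sequential sampling).** Let $\Theta$ be a finite deterministic set. For each $\theta\in\Theta$ and $j\le n$, let $\phi_{\theta,j}$ be a bounded function determined by $x_1,\dots,x_{j-1}$. With probability at least $1-e^{-t}$, for all $\theta$,
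$$\sum_j\phi_{\theta,j}(x_j)\le\log|\Theta|+t+\sum_j\log\mathbb E_xe^{\phi_{\theta,j}(x)}.$$
The same holds with the order of the tokens reversed.

*Proof.* The product $\prod_je^{\phi_{\theta,j}(x_j)}/\mathbb E_xe^{\phi_{\theta,j}(x)}$ has mean one. Apply Markov's inequality and a union bound. ∎

**Lemma 3 (Regular tokens).** There are $D_n\to\infty$ and $\varepsilon_n\to0$ such that whp the following hold for all $0\le k\le D_n$.

* (R1) $\max_i\|x_i\|\le2\sqrt p$.
* (R2) $\|\sum_ib_iH_k(x_i)\|\le C_kp^{\max(k,2)/2}\|b\|$ for all $b\in\mathbb R^n$.
* (R3) If $k\ge3$, $\|b\|_\infty\le1$ and $\|Q\|\le\bar R^2$, then
$$\frac1n\sum_j\Big|\sum_{i\ne j}b_i\,p^{-k}\langle H_k(x_i),Q^{\otimes k}H_k(x_j)\rangle\Big|\le\varepsilon_n .$$

We call a set of tokens *regular* if (R1)–(R3) hold with indices restricted to that set. Subsets of regular sets are regular.

*Proof.* By a diagonal argument it suffices to treat each fixed $k$. Property (R1), and (R2) for $k\le1$, are standard.

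For $k\ge2$, the vector $H_k(z_i)/\sqrt{k!}$ is centered and isotropic in the space of symmetric tensors, whose dimension is $d\le p^k$. Its marginals have bounded sixth moments. Add independent copies to reach $N=\max(n,2d)\le Cp^k$ and apply the covariance bound. This gives (R2) for the $z_i$. The identity $H_k(z+\mu)=\sum_l\binom kl\operatorname{Sym}(H_{k-l}(z)\otimes\mu^{\otimes l})$ gives it for the $x_i$.

For (R3), call the inner sum $g_j$. By (R2), $\|g\|\le C\sqrt n$, and $g$ is $C\sqrt n$-Lipschitz in $(b,Q)$ for the norms in the statement. We may therefore restrict $(b,Q)$ to a $1/p$-net, of size $e^{Cn\log p}$.

Let $g_j^<$ be the part of $g_j$ with $i<j$. By (R2), it is a polynomial of degree $k$ in $x_j$ with $L^2$ norm at most $Cp^{1-k/2}\le Cp^{-1/2}$. By hypercontractivity, it exceeds $p^{-1/4}$ in absolute value with probability at most $C\exp(-cp^{1/(2k)})$.

Apply Lemma 2 with $\phi=p^{1/(3k)}\mathbf 1\{|g_j^<|>p^{-1/4}\}$. Uniformly on the net, only $o(n)$ indices have $|g_j^<|>p^{-1/4}$. The same holds for the part with $i>j$. By Cauchy–Schwarz, the exceptional indices contribute $o(n)$ to $\|g\|_1$. ∎

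By duality, (R2) with $k=2$ gives the first bound below. Taking $Q=ee^\top$ gives the second:
$$\sum_i(x_i^\top Qx_i-\operatorname{tr}Q)^2\le Cp^2\|Q\|_F^2,\qquad \|X^\top e\|_4^4\le Cn\|e\|^4.\tag{10}$$
In particular $\sum_id_W(x_i)^2\le Cp$. Standard Gaussian estimates also give, whp,
$$\|XX^\top/n-\Sigma\|+\|X\mathbf 1/n-\mu\|\le Cp^{-1/2}.\tag{11}$$
Hence $E_{\rm LR}\to1-\mu^\top\Sigma^{-1}\mu=\rho^2$, and this value is asymptotically attained at $w^*=\Sigma^{-1}\mu$. By Hölder's inequality, (10) and (11) also imply $\|X^\top e\|_1\ge cn\|e\|$.

For the next lemma, put $\ell_M(t)=t^2/(1+t^2/M)$. This loss is bounded and $C\sqrt M$-Lipschitz, increases with $M$ and strictly with $|t|$, and satisfies $0\le t^2-\ell_M(t)\le t^4/M$.

**Lemma 4 (The Gaussian fields).**

(a) View $Z$ as a function of $W/\sqrt p$, extended to the Frobenius unit ball with the same covariance formula. With probability at least $1-e^{-n}$, $Z$ and its first two derivatives have operator norm at most $C\sqrt n$ everywhere, and $\sup_W\|\Gamma(W)\|\le C$. These suprema obey the same bounds in fourth moment.

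(b) Fix $s\in\mathbb R^n$ and put $\lambda=\|s\|/\sqrt n$. One can couple $\Gamma$ and $Z$ so that, with probability at least $1-Ce^{-n}$, for every $W$ there is $|t(W)|\le C$ with
$$\|\Gamma(W)^\top s-\lambda Z(W)-t(W)s\|\le C\|s\|_\infty.$$

(c) Let $\mathcal N\subset\mathbb S$ be finite, $0\le\lambda\le C$ and $\|y'\|_4^4\le Cn$. Then
$$\mathbb E\min_{\mathcal N}\frac1n\sum_j\ell_M\big(y_j'-\lambda Z_j(W)\big)\ge\mathbb E\min_{\mathcal N}\frac1n\|y'-\lambda Z(W)\|^2-C/M .$$

*Proof.* (a) By Assumption 1, all derivatives of $\xi$ are finite at $1$. Each of the norms for $Z$, and $\sqrt n\|\Gamma\|$, is the supremum of a Gaussian process with bounded variance and Lipschitz canonical metric, on a bounded set of dimension $O(n)$. Apply Dudley's inequality and Gaussian concentration.

(b) Add to $\Gamma$ the diagonal entries $(\eta_i(W)+\eta_i(W^\top))/\sqrt{2n}$, where $\eta$ is an independent copy of $Z$. By (a), this changes $\Gamma^\top s$ by at most $C\|s\|_\infty$. The new vector $Y(W)$ has covariance
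$$\mathbb EY(W)Y(W')^\top=\lambda^2\xi(q(W,W'))I_n+\xi(q(W^\top,W'))\,ss^\top/n .$$
So its projection on $s^\perp$ has the law of the projection of $\lambda Z$, and we couple the two to be equal. Then $Y-\lambda Z=t(W)s$, and (a) bounds $t(W)$.

(c) Let $\hat W$ minimize the truncated sum, and let $\hat W_j$ minimize it with term $j$ removed. Comparing the two optimality conditions gives $|y_j'-\lambda Z_j(\hat W)|\le|y_j'-\lambda Z_j(\hat W_j)|$. Since $\hat W_j$ is independent of $Z_j$, the right side has fourth moment at most $C(1+y_j'^4)$. Now use $t^2-\ell_M(t)\le t^4/M$. ∎

We will also use two properties of $n^{-1/2}\min_W\|y'-\lambda Z(W)\|$. Its law depends on $y'$ only through $\|y'\|$. It is a $\lambda\sigma/\sqrt n$-Lipschitz function of the underlying standard Gaussians, so it concentrates at speed $n$.

### A.2 Proof of Lemma 1

Let $s=X^\top v$ and $u_i=W^\top x_i/\sqrt p$. Put
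$$\omega=n^{-1/2}\sum_is_iu_i,\qquad w(v,W)=n^{-1/2}\sum_is_i\big(a_1+d_{W^\top}(x_i)\big)u_i.$$
For a unit vector $e$, Hölder's inequality and (10) give $\sum_i|s_i\,d_{W^\top}(x_i)\,e^\top x_i|\le C\sqrt{np}$. Hence $\|w(v,W)-a_1\omega\|\le C$.

By (5), coordinate $j$ of the remainder is exactly
$$d_W(x_j)\,\omega^\top x_j+n^{-1/2}s_j\chi_W(x_j,x_j).$$
Since $d_W$ is bounded, $\sum_jd_W(x_j)^4\le Cp$. The first terms therefore have norm at most $Cp^{1/4}n^{1/4}\|\omega\|$. Since $|\chi_W|\le C|S|$, the second terms have norm at most $C\sqrt p$. Finally $\|\omega\|\le C(1+\|w(v,W)\|)$, because $a_1\ne0$. ∎

### A.3 The Field Seen by a Fresh Token

For $b$ supported on a regular set of tokens, which we hold fixed, define
$$\psi_{b,W}(x)=n^{-1/2}\sum_ib_i\chi_W(x_i,x).$$
Say that a function $g$ has *size* $\delta$ if $\|g\|_{L^m}\le m\delta$ for $1\le m\le p$, and $|g|\le p\delta$ on the ball $\{\|x\|\le2\sqrt p\}$. Expanding the exponential then shows that
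$$\mathbb E_x\exp\big(c|g(x)|\mathbf 1\{\|x\|\le2\sqrt p\}/\delta\big)\le2.\tag{12}$$

**Lemma 5 (Tails and Gaussian limit).**

(a) $\psi_{b,W}$ has size $C\|b\|/\sqrt n$.

(b) $\psi_{b,W}-\psi_{b,W'}$ has size $C\|W-W'\|\,\|b\|_4/n^{1/4}$.

(c) Take a fixed number of pairs $(b^a,W^a)$ with $\|b^a\|_4^4\le Cn$, and of vectors $e^a$ of bounded norm. For $x\sim\mathcal N(\mu,I_p)$, the vector $(\psi_{b^a,W^a}(x))_a$ is asymptotically centered Gaussian and independent of $(x^\top e^a)_a$, with covariance
$$n^{-1}\langle b^a,b^{a'}\rangle\,\xi\big(q(W^a,W^{a'})\big).$$
The error, in bounded-Lipschitz distance, tends to zero uniformly over these choices and over regular token sets.

*Proof.* (a) Normalize $\|b\|\le\sqrt n$. With $u_i=W^\top x_i/\sqrt p$ and $\omega=n^{-1/2}\sum_ib_iu_i$, we have $\|\omega\|\le C\sqrt p$ and
$$\psi_{b,W}(x)=\phi(x)-d_W(x)\,\omega^\top x,\qquad\phi(x)=n^{-1/2}\sum_ib_i\big[f(u_i^\top x)-c_1(\|u_i\|^2)u_i^\top x\big].\tag{13}$$
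Under $\mathcal N(0,I_p)$, both $\phi$ and $\nabla\phi$ have mean zero. Put $\vartheta(x)=n^{-1/2}\sum_ib_if''(u_i^\top x)$. Then
$$\nabla^2\phi=\frac1{p\sqrt n}W^\top\Big[\sum_ib_if''(u_i^\top x)H_2(x_i)\Big]W+\frac{\vartheta(x)}pW^\top W .$$
By (R2), the first term has Frobenius norm at most $C$ for every $x$. The function $\vartheta$ is odd, with $|\vartheta|\le Cp$ and $\|\nabla\vartheta\|\le C\sqrt p$, so $\mathbb E\vartheta^2\le Cp$. Therefore $\|\nabla^2\phi\|\le C$ everywhere and $\mathbb E\|\nabla^2\phi\|_F^2\le C$.

Applying (8) to each partial derivative gives $\mathbb E\|\nabla\phi\|^2\le C$. Applying it to $\|\nabla\phi\|$ and then to $\phi$ gives $\|\phi\|_{L^m}\le Cm$.

For $m\le2p$, Hanson–Wright gives $\|d_W\|_{L^m}\le C\sqrt{m/p}$, while $\|\omega^\top x\|_{L^m}\le C\sqrt{mp}$. This bounds the second term of (13). On the ball, $|\chi_W|\le C|S|$ and Cauchy–Schwarz give $|\psi_{b,W}|\le Cp$.

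(b) Normalize $\|b\|_4\le n^{1/4}$ and let $\delta=\|W-W'\|$. For $l=2,3$, (10) gives
$$\Big(\sum_ib_i^2\big[f^{(l)}(u_i^\top x)-f^{(l)}(u_i'^\top x)\big]^2\Big)^{1/2}\le C\delta\sqrt n\,\|x\|/\sqrt p .$$
So the pointwise bounds on $\nabla^2\phi$, $\vartheta$ and $\nabla\vartheta$ hold for the differences, with an extra factor $\delta(1+\|x\|/\sqrt p)$. This factor has $L^m$ norm at most $C\delta$ for $m\le2p$.

Moreover $\|\omega-\omega'\|\le C\delta\sqrt p$. Since $\|Wx\|^2-\|W'x\|^2$ is centered, $\|d_W-d_{W'}\|_{L^m}\le C\delta\sqrt{m/p}$. On the ball, $|\chi_W-\chi_{W'}|\le C|S-S'|+C\delta|S|$. The argument of (a) now applies to the difference.

(c) Including $\mu$ among the $e^a$ and reweighting by $e^{\mu^\top x-\|\mu\|^2/2}$ reduces the claim to $x\sim\mathcal N(0,I_p)$. Truncating the entries of $b$ at level $t$ changes it by at most $C\sqrt n/t$ in norm. By (a) and homogeneity, we may thus assume $\|b\|_\infty\le1$.

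*Expansion.* Since $\mathbb E\|\nabla\phi\|^2\le C$, the Hermite components of $\phi$ of degree above $D$ have total squared norm at most $C/D$. Only odd degrees $k\ge3$ occur, and the component of degree $k$ is
$$\frac1{k!}\Big\langle n^{-1/2}\sum_ib_ic_k(\|u_i\|^2)u_i^{\otimes k},\,H_k(x)\Big\rangle .$$
For any $h\in\mathbb R^n$, expand $\sum_ih_ix_i^{\otimes k}$ by (9). By (R2), term $l$ has norm at most $Cp^{l/2+\max(k-2l,2)/2}\|h\|$. This is always $O(p^{k/2}\|h\|)$. It is $O(p^{(k-1)/2}\|h\|)$ if $l\ge1$ and $(k,l)\ne(3,1)$.

Take first $h_i=b_i(c_k(\|u_i\|^2)-c_k(1))$, for which $\|h\|\le C\sqrt p$ by (10). This shows that $c_k(\|u_i\|^2)$ may be replaced by $c_k(1)$. Taking next $h=b$, only the terms with $l=0$ and the term $(k,l)=(3,1)$ survive. The latter equals
$$\frac{c_3(1)}2\Big[\big(\|Wx\|^2/p-1\big)\omega^\top x-2x^\top W^\top W\omega/p\Big].$$
Because $c_1'=c_3/2$, this cancels the second term of (13) up to $O(p^{-1/2})$ in $L^2$. Hence, up to an $L^2$ error of $CD^{-1/2}+o(1)$,
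$$\psi_{b,W}=\sum_{k=3}^D\frac{a_k}{\sqrt{k!}}\langle T_k,H_k(x)\rangle,\qquad T_k=\frac{(W^\top)^{\otimes k}}{\sqrt n\,p^{k/2}}\sum_ib_iH_k(x_i).$$

*Contractions.* View $H_k(x_i)$ as a $p^l\times p^{k-l}$ matrix, with $1\le l<k$. By the generating function, it is a bounded linear combination of the matrices $I_{p^m}\otimes H_{l-m}(x_i)H_{k-l-m}(x_i)^\top$, with rows and columns permuted.

By (R2) and $\|b\|_\infty\le1$, their $b$-weighted sums have spectral norm at most $Cp^{(\max(l,2)+\max(k-l,2))/2}\le Cp^{(k+1)/2}$. So every such flattening of $T_k$ has spectral norm $O(p^{-1/2})$. Since $\|T_k\|\le C$, all its self-contractions tend to zero.

*Covariances.* For a second pair $(b',W')$, with $Q=WW'^\top$,
$$\langle T_k,T_k'\rangle=\frac1n\sum_{i,j}b_ib_j'\,p^{-k}\langle H_k(x_i),Q^{\otimes k}H_k(x_j)\rangle .$$
The off-diagonal part vanishes by (R3). On the diagonal, the normalized inner product is $(x_i^\top Qx_i/p)^k+O(p^{-1/2})$. By (10), $\langle T_k,T_k'\rangle=n^{-1}\langle b,b'\rangle q(W,W')^k+o(1)$.

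Components of different degrees are uncorrelated. Apply the fourth moment theorem along any subsequence on which the covariances converge, and let $D\to\infty$. ∎

**Lemma 6 (Uniform bounds on $K$).** Let $\mathcal N\subset\mathbb S_{\bar R}$ be deterministic, with $|\mathcal N|\le e^{An}$. Whp:

(a) $\|K(W)^\top b\|_1\le C_A\sqrt n\|b\|$ for all $W\in\mathcal N$ and $b\in\mathbb R^n$.

(b) For all $W,W'\in\mathbb S_{\bar R}$ and $\|v\|\le1$,
$$\|K(W)^\top X^\top v\|_1\le Cn,\qquad\|(K(W)-K(W'))^\top X^\top v\|_1\le Cn\|W-W'\|^{1/2}.$$

*Proof.* Coordinate $j$ of $K(W)^\top b$ is $\psi_{b\mathbf 1_{<j},W}(x_j)+\psi_{b\mathbf 1_{>j},W}(x_j)$.

For (a), apply Lemma 2 to each of the two terms, using (12) and Lemma 5(a), with $b$ in a $1/2$-net of the unit sphere. The bound extends to all $b$ because its left side is a seminorm.

For (b), take $b=X^\top v$, with $v$ in a $1/2$-net. The vectors $b\mathbf 1_{<j}$ and $b\mathbf 1_{>j}$ have the measurability required in Lemma 2, and $\|b\|_4\le Cn^{1/4}$. Choose $2^{-l}$-nets of $\mathbb S_{\bar R}$ in spectral norm, of size $e^{Cn(l+1)}$.

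Apply Lemmas 2 and 5(b), with $t=n(l+1)$, to all pairs from the nets of levels $l$ and $l+1$ at distance at most $3\cdot2^{-l}$. Their increments are at most $Cn(l+1)2^{-l}$, simultaneously for all $l\ge0$. Summing along chains proves the second bound. The first follows from it and from (a) on the net of level zero. ∎

### A.4 Proof of Proposition 1

Constants here may depend on $A$ and $\ell$. Let $B^t$ agree with $K$ on entries with $i,j\le t$, and with $\Gamma$ elsewhere. Thus $B^1=\Gamma$ and $B^n=K$. The law of $(X,B^t)$ is invariant under permutations of $\{1,\dots,t\}$ and of $\{t+1,\dots,n\}$.

Let $\Omega_t$ be the event that the tokens are regular and that, for every $W$ occurring in $\Theta$ and every $b$,
$$\|B^t(W)^\top b\|_1\le C\sqrt n\|b\|,\qquad\max_j\sum_mB^t_{jm}(W)^2\le C.$$
By Lemmas 4(a) and 6(a) and the bound $|\chi_W|\le C|S|$, the event $\Omega=\bigcap_t\Omega_t$ holds whp.

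**Step 1: few tokens have little effect.** Fix $B=B^t$ and work on $\Omega_t$. Write $s=X^\top v$ and $\mathcal H=\sum_j\ell(r_j)$. Let $\mathcal H_{-J}$ be the same sum after deleting the tokens of $J$ both as queries and as keys, and put $U_j=\mathcal H-\mathcal H_{-\{j\}}$.

By (10), $\|s\mathbf 1_J\|\le C(n|J|)^{1/4}$. Taylor's formula gives
$$|U_j|\le C+|s_j|\,|(B\ell'(r))_j|+Cs_j^2.$$
The sum of the middle terms over $J$ equals $\langle B^\top b,\ell'(r)\rangle$, for a vector $b$ supported on $J$ with $b_j=\pm s_j$. Also $|\mathcal H-\mathcal H_{-J}|\le C|J|+C\|B^\top(s\mathbf 1_J)\|_1$. So, for all $\theta$ and $J$,
$$|\mathcal H-\mathcal H_{-J}|+\sum_{j\in J}|U_j|\le Cn(|J|/n)^{1/4}.\tag{14}$$
Taking first all indices, and then $J=\{j:|U_j|>T\}$, gives
$$\sum_j|U_j|\mathbf 1\{|U_j|>T\}\le CnT^{-1/4}.\tag{15}$$

Fix $\eta>0$. By (14), on $\Omega$ the first $\eta n$ and the last $\eta n$ replacements change $\Phi$ by at most $Cn\eta^{1/4}$ in total. It remains to compare $B^t$ with $B^{t-1}$ for $\eta n\le t\le(1-\eta)n$.

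**Step 2: truncating one token's contribution.** Deleting token $t$ gives the same system for $B^t$ and $B^{t-1}$. Let $\Phi_0$ be its log-partition function and $\langle\cdot\rangle_0$ its Gibbs average. In either full system, write $U=U_t$, and let $\langle\cdot\rangle$ be the Gibbs average. Then $\Phi-\Phi_0=\log\langle e^{-U}\rangle_0$.

Let $U^T$ be $U$ clipped to $[-T,T]$, and put $V=\log\langle e^{-U^T}\rangle_0$. Jensen's inequality gives
$$-\langle(U-T)_+\rangle_0\le\Phi-\Phi_0-V\le\big\langle|U|\mathbf 1\{|U|>T\}\big\rangle .$$
For the lower bound we used that $e^{-U^T}\le\langle e^{-U^T}\rangle_0$ wherever $U\ge T$.

In both systems, token $t$ lies in an exchangeable class of at least $\eta n$ tokens, and the corresponding event $\Omega_t$ or $\Omega_{t-1}$ is invariant. By (15), the upper bound has expectation at most $C\eta^{-1}T^{-1/4}$ on $\Omega$.

Now condition on everything except $x_t$ and the fields $\zeta_{it}$, and assume the other tokens are regular. Let $\ell_m',\ell_m''$ be the derivatives of $\ell$ at the residuals of the deleted system. Then
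$$U=\ell\Big(1-w^\top x_t-\sum_is_iB_{it}\Big)-s_t\sum_m\ell_m'B_{tm}+\frac{s_t^2}2\sum_m\ell_m''B_{tm}^2+O\Big(|s_t|^3\sum_m|B_{tm}|^3\Big),\tag{16}$$
where $s_t=v^\top x_t$. Stopping the expansion one order earlier and using Lemma 5(a) shows that $U(\theta)$ has bounded conditional second moment, uniformly in $\theta$. Therefore
$$\mathbb E\big[\mathbf 1_\Omega|\Phi-\Phi_0-V|\big]\le C\eta^{-1}T^{-1/4}.\tag{17}$$

**Step 3: the truncated contributions agree.** Keep the same conditioning and fix finitely many points of $\Theta$. We compare the joint laws of (16) at these points in the two systems.

The remainder tends to zero in probability, because $\mathbb E\sum_m|B_{tm}|^3\le Cn^{-1/2}$. The entries with index above $t$ are identical in both systems and independent of the remaining randomness. For $B^t$, the linear sums over indices below $t$ are
$$\psi_{s\mathbf 1_{<t},W}(x_t)\quad\text{and}\quad\psi_{\ell'\mathbf 1_{<t},W^\top}(x_t).$$
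For $B^{t-1}$, they are jointly Gaussian and independent of $x_t$, with exactly the covariance in Lemma 5(c).

In both systems, $\sum_{m<t}\ell_m''B_{tm}^2=\sigma^2n^{-1}\sum_{m<t}\ell_m''+o(1)$ in probability. For $B^{t-1}$ this is the law of large numbers.

For $B^t$, put $f_*(S)=f(S)-a_1S$ and $\tilde u_m=Wx_m/\sqrt p$. By (10) we may replace $\chi_W(x_t,x_m)$ by $f_*(\tilde u_m^\top x_t)$, with average squared error $O(1/p)$. The mean of $f_*(\tilde u_m^\top x_t)^2$ is $\sigma^2+O(|\tilde u_m^\top\mu|+|\|\tilde u_m\|-1|)$, and these errors average to $o(1)$. The weighted average of the squares has variance $O(1/p)$, by (8) and (R2) for $k=1$.

By Lemma 5(c), the two joint laws thus merge, uniformly in the chosen points and in $t$. Hence the conditional moments of $\langle e^{-U^T}\rangle_0$ differ by $o(1)$ between the systems. Approximating the logarithm by polynomials on $[e^{-T},e^T]$, the conditional means of $V$ also differ by $o(1)$.

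**Step 4: summation.** We have
$$\varphi(\Phi/n)=\varphi(\Phi_0/n)+\varphi'(\Phi_0/n)V/n+O\big(T^2/n^2+|\Phi-\Phi_0-V|/n\big).$$
Multiply by $\mathbf 1_\Omega$ and take expectations. In the term containing $V$, replace $\Omega$ by the larger event that the tokens other than $t$ are regular. This costs $O(T\,\mathbb P(\Omega^c)/n)$, and Step 3 then applies.

Summing over $t$ and using (17),
$$|\mathbb E\varphi(\Phi(K)/n)-\mathbb E\varphi(\Phi(\Gamma)/n)|\le C\eta^{1/4}+C\eta^{-1}T^{-1/4}+o(1).$$
Let $n\to\infty$, then $T\to\infty$, then $\eta\to0$. ∎

### A.5 Proof of Theorem 1

Put $\mathcal E=\rho^2\mathcal G(L/\rho)$ and
$$m_M(B)=\min_{\theta\in\Theta}\frac1n\sum_j\ell_M(r_j(\theta)).$$
For $\ell=\beta\ell_M$ we have $|\Phi(B)/(\beta n)+m_M(B)|\le A/\beta$. Apply Proposition 1 with large $\beta$ and a smooth step function $\varphi$. It follows that any deterministic upper or lower bound on $m_M(\Gamma)$ that holds whp also holds whp for $m_M(K)$, up to an arbitrarily small constant.

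Every point of $\mathcal W^+$ is within Frobenius distance $O(1)$ of $\mathcal W$. By Lemma 4(a), the two sets give the same value in (4) up to $o(1)$.

#### A.5.1 Lower bound

Since $v=0$ is allowed, we may restrict to weights with $\|\mathbf 1-F\|\le\sqrt n$. For $w=w(v,W)$, Lemmas 1 and 6(b) give
$$cn\|w\|\le\|X^\top w\|_1\le Cn+o(n)\|w\|,$$
so $\|w\|\le C_0$.

Let $\Theta$ be the product of $\varepsilon$-nets of the allowed vectors $v$, of $\mathcal W^+$ in spectral norm, and of the ball of radius $C_0$. Call the second net $\mathcal N$. The same lemmas give, whp,
$$E_{\rm A}\ge m_M(K)-C\sqrt{M\varepsilon}-o(1).$$

To bound $m_M(\Gamma)$, condition on regular tokens satisfying (11), and fix $(v,w)$. Apply Lemma 4(b) with $s=X^\top v$, noting that $\|s\|_\infty\le C\sqrt p$. The residual is then $y'-\lambda Z(W)$ up to a vector of norm $o(\sqrt n)$. Here $\lambda\le L+o(1)$ and $y'=\mathbf 1-X^\top(w+tv)$, with $t$ in a $1/p$-grid of $[-C,C]$.

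For each grid point, $\|y'\|_4^4\le Cn$ and $\|y'\|^2/n\ge\rho^2-o(1)$. The function $u\mapsto u^2\mathcal G(L/u)$ is nondecreasing, so Lemma 4(c) gives
$$\mathbb E\min_{\mathcal N}\frac1n\sum_j\ell_M\big(y_j'-\lambda Z_j(W)\big)\ge\mathcal E-C/M-o(1).$$
By McDiarmid's inequality, a further deviation of $1/M$ has probability at most $e^{-c_Mn}$. There are only $e^{O(p)}$ triples $(v,w,t)$, so $m_M(\Gamma)\ge\mathcal E-C/M$ whp.

Transfer this bound to $K$, take $\varepsilon=M^{-2}$ and let $M\to\infty$. This proves that $E_{\rm A}\ge\mathcal E-o(1)$ in probability.

#### A.5.2 Upper bound

**Step 1: a solution for the truncated loss.** Fix a small $\varepsilon>0$. Choose $\lambda\in[\varepsilon,L]$ within $\varepsilon$ of a minimizer of $\mathbb E\min_{\mathcal W}\|\rho\mathbf 1-\lambda Z\|^2$. Let $e$ be a unit vector orthogonal to $\mu$, let $v=\lambda e$, and let $\Pi$ project onto $\{e,\mu\}^\perp$.

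Let $\mathcal N$ be a spectral $\varepsilon$-net of $\{\sqrt p\,\Pi W/\|\Pi W\|_F:W\in\mathcal W\}$. Let $\Theta$ consist of the triples $(v,W,w^*-tv)$, with $W\in\mathcal N$ and $t$ in a $1/p$-grid of $[-C,C]$.

By Lemma 4(a,b) and concentration, the residuals for $B=\Gamma$ satisfy $\min_\Theta\|r\|^2/n\le\mathcal E+C\varepsilon$ whp. Since $\ell_M(t)\le t^2$, for every fixed $M$ we get
$$m_M(K)\le\mathcal E+C\varepsilon\quad\text{whp},\tag{18}$$
with $C$ independent of $M$ and $\varepsilon$.

From now on $B=K$. Let $|\Theta|\le e^{An}$ and $\beta=(A+1)/\varepsilon$. Write $\Phi_M$ and $\nu_M$ for the log-partition function and the Gibbs measure with $\ell=\beta\ell_M$.

**Step 2: large outputs are rare.** Let $\mathcal O_\eta$ be the set of $\theta$ for which $\sum_{j\in J}F_j(v,W)^2>\varepsilon n$ for some $J$ of size $\lceil\eta n\rceil$. We claim that there is $c_*>0$ such that, for every $M$ and all sufficiently small $\eta$,
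$$\nu_M(\mathcal O_\eta)\le e^{-c_*\varepsilon n}\quad\text{whp}.\tag{19}$$

For an index set $I$, put $P_I(u)=n^{-1/2}\sum_{i\in I}s_if(u^\top\Pi x_i)$. The $s_i$ are centered Gaussians independent of $\Pi X$. Given $\Pi X$, the process $(a,u)\mapsto a^\top\nabla P_I(u)$ is therefore Gaussian. By (10), its canonical metric is Lipschitz on bounded sets.

Dudley's inequality and concentration show that, whp, $\|\nabla P_I\|\le C\sqrt p$ on the ball of radius $2\bar R$, for all initial and final segments $I$ of $\{1,\dots,n\}$.

Let $\pi$ project onto the ball of radius $2\sqrt p$. Put $g_j^<=P_{\{i<j\}}(W\pi(x_j)/\sqrt p)$ if the gradient bound holds for $\{i<j\}$, and $g_j^<=0$ otherwise. Define $g_j^>$ likewise. Whp, $F_j=g_j^<+g_j^>+O(p^{-1/2})$ for all $j$ and $W\in\mathcal N$.

As a function of $x_j$, $g_j^<$ is odd and $C$-Lipschitz, so $\mathbb E_x\exp(c(g_j^<)^2)\le2$. It does not depend on later tokens. Fix $J$ and $\theta$, condition on the tokens outside $J$, and integrate those in $J$ in decreasing order. Do the same for $g_j^>$ in increasing order. This gives
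$$\mathbb P\Big(\sum_{j\in J}\big[(g_j^<)^2+(g_j^>)^2\big]>\varepsilon n/4\ \Big|\ (x_i)_{i\notin J}\Big)\le2^{|J|+1}e^{-4c_*\varepsilon n}.$$

The Gibbs measure $\nu_M^J$ with the tokens of $J$ deleted depends only on the conditioned tokens. There are at most $e^{n\eta^{1/4}}$ sets $J$ when $\eta$ is small. By Markov's inequality and a union bound, whp every $\nu_M^J$ gives mass at most $e^{-2c_*\varepsilon n}$ to the $\theta$ for which the displayed event occurs.

By (14), $\nu_M\le\exp(C_{M,\varepsilon}\,n\eta^{1/4})\,\nu_M^J$. Summing over $J$ proves (19).

**Step 3: removing the truncation.** It suffices to prove the upper bound along a subsequence of any given subsequence. We may thus assume that $\mathbb E\Phi_M/n$ has a limit $\phi_M$ for every integer $M$. These limits decrease in $M$, and by (18) they have a finite limit $\phi_\infty$.

Choose $M$ with $\phi_M-\phi_\infty\le c_*\varepsilon^2/2$. Next choose $\eta\le\varepsilon^2$ so that (19) holds, and then an integer $M'\ge\max(M,1/\eta)$.

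Since $\Phi_M\ge\Phi_{M'}$, Markov's inequality gives $\Phi_M-\Phi_{M'}\le c_*\varepsilon n/2$ with probability at least $1-\varepsilon-o(1)$. On this event and that of (19),
$$\nu_{M'}(\mathcal O_\eta)\le e^{\Phi_M-\Phi_{M'}}\nu_M(\mathcal O_\eta)\le e^{-c_*\varepsilon n/2}.$$
By the choice of $\beta$, the points whose average loss $\ell_{M'}$ exceeds $m_{M'}(K)+\varepsilon$ have $\nu_{M'}$-mass at most $e^{-n}$. So some $\theta=(v,W,w)\notin\mathcal O_\eta$ has average loss at most $\mathcal E+C\varepsilon$.

Whp $\|\Pi Xs\|\le C\sqrt{np}$, by independence of $s$ and $\Pi X$. By Lemma 1, $h=w-w(v,W)$ then has bounded norm, and
$$r(\theta)=\mathbf 1-F(v,W)-X^\top h+o(\sqrt n).\tag{20}$$

Let $J$ index the $\lceil\eta n\rceil$ largest values of $|r_j|$. By (20), (10) and $\theta\notin\mathcal O_\eta$, we have $\sum_{j\in J}r_j^2\le C\varepsilon n$. Outside $J$ it follows that $r_j^2\le C\varepsilon/\eta\le C\varepsilon M'$, so $r_j^2\le(1+C\varepsilon)\ell_{M'}(r_j)$. Therefore $\|r(\theta)\|^2/n\le\mathcal E+C\varepsilon$.

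**Step 4: realizing the linear term.** Set
$$W'=W+\frac{\sqrt{p/n}}{\lambda a_1}\,eh^\top,\qquad\tilde u_j=Wx_j/\sqrt p.$$
Taylor's formula gives
$$F_j(v,W')-F_j(v,W)=\frac{h^\top x_j}{a_1}\cdot\frac1n\sum_i(e^\top x_i)^2f'(\tilde u_j^\top\Pi x_i)+O\big(n^{-1/2}(h^\top x_j)^2\big).$$
By Bernstein's inequality on a $1/p$-net, whp $n^{-1}\sum_i(e^\top x_i)^2f'(u^\top\Pi x_i)=c_1(\|u\|^2)+o(1)$, uniformly over bounded $u$ in the range of $\Pi$. The average in the display is therefore $a_1+d_W(x_j)+o(1)$. As in Appendix A.2, we conclude that
$$F(v,W')=F(v,W)+X^\top h+o(\sqrt n).$$

Since $e^\top W=0$, we have $\|W'\|_F^2=p+O(1/p)$. Normalizing $W'$ thus changes each output by $O(1/p)$.

The normalized matrix is proportional to $\Pi W_0+O(p^{-1/2})\,eh^\top$ for some $W_0\in\mathcal W$. This matrix has norm at most $R+o(1)$ and differs from $W_0$ by a matrix with range in $\operatorname{span}(e,\mu)$. So the normalized matrix lies in $\mathcal W^+$.

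By (20), $E_{\rm A}\le\mathcal E+C\varepsilon$ with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

### A.6 Proofs of Corollary 1 and Theorem 2

For Corollary 1, note that $\|\mathbf 1-\lambda Z\|^2/n\ge1-2\lambda\langle\mathbf 1,Z\rangle/n$. By the covering assumption and Lemma 4(a), $\mathbb E\max_{\mathcal W}\langle\mathbf 1,Z\rangle/n\le C\varepsilon+o(1)$ for every $\varepsilon$. Hence $\mathcal G\to1$, and Theorem 1 applies. ∎

We turn to Theorem 2. Let $N=p^2$. The law of $Z$ is invariant under all rotations of $\mathbb R^N$, so a minimizer over $\mathbb S$ can be chosen uniformly distributed on $\mathbb S$. Its spectral norm tends to $2$. For $R>2$ we may therefore replace $\mathbb S_R$ by $\mathbb S$ in (4), at a cost $o(1)$.

This also justifies the last sentence of the theorem. For large $p$, $\mathbb S_R$ lies between $\mathbb S_{R_1}^+$, defined with $2<R_1<R_1'<R$, and $\mathbb S_R^+$.

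Rescale $Z$ to a field on the unit sphere of $\mathbb R^N$ with covariance $\bar\xi=\xi/\sigma^2$. Then
$$\mathcal G(L/\rho)=\inf_{t\ge\tau}\frac{\mathbb E\,m(t)}t+o(1),\qquad m(t)=\min_u\frac1n\|\sqrt t\,\mathbf 1-Z(u)\|^2 .$$
For $\delta>0$, and with $du$ the uniform probability measure, put
$$Y=(2\pi\delta)^{-n/2}\int e^{-\|\sqrt t\mathbf 1-Z(u)\|^2/(2\delta)}\,du,\qquad\mathbb EY=\big(2\pi(1+\delta)\big)^{-n/2}e^{-nt/(2+2\delta)}.\tag{21}$$

**Upper bounds.** Take $t=\tau$. The overlap of two uniform points has density proportional to $(1-q^2)^{(N-3)/2}$. Since $\bar\xi$ is odd, negative overlaps contribute less to $\mathbb EY^2$ than positive ones. The bivariate Gaussian density gives
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\exp\Big(\frac N2\sup_{0\le q<1}\Psi(q)+o(N)\Big),\qquad\Psi(q)=\log(1-q^2)+\alpha\,b\Big(\frac{\bar\xi(q)}{1+\delta}\Big),$$
where $b(x)=-\log(1-x^2)+2\tau x/(1+x)$ is nonnegative and increasing on $[0,1)$.

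Suppose that $\Psi\le0$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-o(n)}$. On that event (21) gives $m(\tau)\le\delta[\log(1+1/\delta)+\tau]+o(1)$. Since $\sqrt{m(\tau)}$ concentrates at speed $n$,
$$\mathbb E\,m(\tau)\le\delta\big[\log(1+1/\delta)+\tau\big]+o(1).\tag{22}$$

To check that $\Psi\le0$, let $\Psi_0(q)=\log(1-q^2)+b(\bar\xi(q))$. Using $\bar\xi(q)\le q^3$ and $\tau\le1$,
$$\Psi_0(q)\le-\log(1+q^2+q^4)+\frac{2q^3}{1+q^3}\le-cq^2 .$$
The last step holds because the middle expression is $-q^2+O(q^3)$ at zero and is negative on $(0,1]$. Indeed, $\log(1+x)>2x/(2+x)$ for $x>0$, and $q^2+q^4\ge2q^3$. Moreover, $\Psi_0(q)\to\tau-\log\kappa$ as $q\to1$.

If $\alpha\le1$, then $\Psi\le\Psi_0\le0$ for every $\delta$. Letting $\delta\to0$ in (22) proves item 1.

If $\alpha>1$, fix $0<s<\log\kappa-\tau$ and take $\delta=e^{-s/(\alpha-1)}$. Choose $q_0<1$ such that $\sup_{[q_0,1)}\Psi_0<-s$. On $[q_0,1)$ we have $\Psi\le\Psi_0+s+2(\alpha-1)$. On $[0,q_0]$ we have $\Psi\le\Psi_0+C_{q_0}(\alpha-1)q^2$. So $\Psi\le0$ for $\alpha$ close to $1$, and (22) gives the upper bound in item 3.

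For any $\alpha$, Sudakov's inequality gives $\mathbb E\max_u\langle\mathbf 1,Z(u)\rangle\ge cn$. With Lemma 4(a), a small amplitude $\lambda$ gives energy at most $1-2c\lambda+C\lambda^2<1$. This is the upper bound in item 2.

**Lower bounds.** By Lemma 4(a), whp $m(t)/t\ge1/4$ for all $t$ above a constant. So we fix $t\in[\tau,C]$. The estimates below are uniform in $t$.

If $m(t)\le\varepsilon^2$, then by Lemma 4(a) some point of a fixed $\varepsilon$-net of the sphere has residual norm at most $C\varepsilon\sqrt n$. This has probability at most $(3/\varepsilon)^N(C\varepsilon)^n$, which tends to zero for $\alpha>1$ and small $\varepsilon$. This completes item 2.

For item 3, fix a small $\varepsilon>0$ and $s>\log\kappa-\tau+6\varepsilon$, and put $\delta=e^{-s/(\alpha-1)}$. All constants are uniform for $\alpha\in[1,2]$.

Let $J(u)$ be the derivative of $Z$ on the tangent space at $u$. For fixed $u$, it is an $n\times(N-1)$ matrix with i.i.d. $\mathcal N(0,\kappa)$ entries. The Marchenko–Pastur law of ratio one has logarithmic mean $-1$. So, for $\eta$ small and then $\alpha$ close to $1$, whp
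$$\log\det\big(J(u)^\top J(u)+\eta\kappa NI\big)\le N\big[\log(\kappa N)-1+\varepsilon\big]\quad\text{for all }u.\tag{23}$$
To see the uniformity, note that the left side is $(\eta\kappa)^{-1/2}$-Lipschitz in $J$ for the Frobenius norm. Deviations of order $N$ therefore have probability $e^{-cN^2}$. Take a union bound over a $1/N$-net, and extend to all $u$ by Lemma 4(a).

Suppose that $m(t)\le\varepsilon\delta$, with minimizer $u^*$ and $J=J(u^*)$. Consider the tangent vectors $h$ satisfying
$$h^\top(J^\top J+\eta\kappa NI)h\le\delta N,\qquad\langle\sqrt t\,\mathbf 1-Z(u^*),Jh\rangle\ge0 .$$
They fill at least half of an ellipsoid, and $\|h\|^2\le\delta/(\eta\kappa)$. The map $h\mapsto u=h+\sqrt{1-\|h\|^2}\,u^*$ does not decrease volume. By (23), its image has uniform measure at least
$$\exp\Big(\frac N2\big[\log(\delta/\kappa)+1-\varepsilon\big]-o(N)\Big).$$
On this image, Lemma 4(a) gives
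$$\|\sqrt t\,\mathbf 1-Z(u)\|^2\le\Big(\sqrt{n\varepsilon\delta+\delta N}+C\sqrt n\,\delta/\eta\Big)^2\le(1+3\varepsilon)\delta N$$
when $\alpha$ is close to $1$. Hence
$$\frac2N\log Y\ge(\alpha-1)\log(1/\delta)-\log\kappa-\alpha\log(2\pi)-4\varepsilon-o(1).$$

On the other hand, (21) and Markov's inequality give $\frac2N\log Y\le-\alpha\log(2\pi)-\tau+\varepsilon$ whp. Together these force $s\le\log\kappa-\tau+5\varepsilon+o(1)$, contrary to the choice of $s$.

So $m(t)>\varepsilon\delta$ whp, and $\liminf\mathcal G(L/\rho)\ge c\varepsilon e^{-s/(\alpha-1)}$. With Theorem 1, this gives the lower bound in item 3 and concludes the proof of Theorem 2. ∎
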